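# Stochastic Linear Bandits in Polynomial Time: the Regret Exponent is 5/4 under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits whose action sets change adaptively and admit polynomial-time linear optimization. Optimistic algorithms built on ridge or forward regression have regret $\tilde O(d\sqrt T)$ but must solve intractable subproblems. Thompson sampling is efficient, with regret $\tilde O(d^{3/2}\sqrt T)$. We prove that, under the Learning With Errors assumption, every polynomial-time learner suffers regret $d^{5/4-\varepsilon}\sqrt T$, even when it receives the full description of every action set and the code of the solver. A matching algorithm shows that the exponent is exact. The main tool is a family of polytopes on which linear optimization is easy, while the Euclidean radius cannot be approximated within $d^{1/2-\varepsilon}$.

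## 1 Introduction and preliminaries

Online linear regression is the estimation step of most linear bandit algorithms. Ridge regression leads to OFUL [1], and Ouhamma, Maillard and Perchet [18] showed that the forward algorithm can take its place. In both cases the regret is $\tilde O(d\sqrt T)$, which is optimal up to logarithms [6]. However, both algorithms maximize a non-concave index over the action set. When that set is too large to enumerate, the usual substitute is Thompson sampling, which loses a factor $\sqrt d$. Agrawal and Goyal [3, Section 2.3] posed the problem of reaching $d\sqrt T$ efficiently.

We show that in the model of [1], where action sets may depend on the past, this is impossible under a standard cryptographic assumption. The price of polynomial time is $d^{1/4}$, up to arbitrarily small powers of $d$.

**Setup:** An unknown $\theta_*\in\mathbb R^d$ satisfies $\|\theta_*\|_2\le1$. At round $t$ the environment chooses a set $\mathcal X_t$ in the Euclidean unit ball, using $\theta_*$, past actions and rewards, and its own randomness. The learner plays $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta_*\rangle+\epsilon_t$, where $\epsilon_t$ is conditionally $1$-sub-Gaussian. The regret is
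$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta_*\rangle .$$

**Tractable action sets:** A *tractable family* is a collection of strings $w$, each describing a polytope $\mathcal X(w)$, together with a deterministic polynomial-time algorithm $\mathrm{Solve}$. For every rational $c$, $\mathrm{Solve}(w,c)$ returns an exact maximizer of $\langle c,\cdot\rangle$ over $\mathcal X(w)$, of encoding length polynomial in $|w|$. Path and matching polytopes, described by graphs, are examples.

A *polynomial-time learner* is a randomized algorithm that may be tailored to the family. It receives the strings $w_t$, may store them, and reads as many leading digits of each reward as it likes. It outputs feasible points whatever the rewards are. Its total running time is polynomial in $d$, $T$ and $\max_t|w_t|$.

**The assumption:** Let $m$ be a security parameter. *Negligible* means $m^{-\omega(1)}$. Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart.

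**Assumption 1** (Lockable obfuscation). *There is a randomized polynomial-time algorithm $\mathrm{Obf}$ that takes a Boolean circuit $f$ with at least $m$ output bits, a key $p$ as long as the output of $f$, and a message, and returns a circuit $\Pi$ with two properties.*

1. *For every input $x$, $\Pi(x)$ is the message if $f(x)=p$ (we say that $\Pi$ opens), and $\perp$ otherwise.*
2. *For any fixed $f$ and message of polynomial size, and uniform $p$, the circuit $\Pi$ is indistinguishable from a distribution that depends only on $m$, the size parameters of $f$ and the length of the message.*

Assumption 1 holds if Learning With Errors (LWE) [19], with sub-exponential modulus-to-noise ratio, is hard for polynomial-size circuits. This is due to Goyal, Koppula and Waters [9] and to Wichs and Zirdelis [20]. The error-free form of property 1 is from [10].

**Related work.** Efficient algorithms with regret $\tilde O(d^{3/2}\sqrt T)$ appear in [6, 3, 2, 21]. Hamidi and Bayati [12] showed that the variance inflation behind this rate is needed for Thompson sampling, which says nothing about other algorithms. Gopalan [8] recently obtained $O(d\sqrt T)$ on a compact action set with one linear optimization per round. By our result, such a guarantee cannot extend to adaptively changing sets.

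Jin [14] determined the statistical rate for adaptive finite action sets, up to logarithms and without computational constraints. That lower bound plants, block after block, an action correlated with the current estimation error. Our environment uses the same scheme. The difference is that our planted action is hidden only computationally.

Brieden et al. [5] proved that polynomially many *oracle* calls cannot approximate the diameter of a convex body within $o(\sqrt{d/\log d})$. Protecting a secret by a code, so that any nearby input recovers it, goes back to fuzzy commitments [15]. That idea is combined with lockable obfuscation in [20].

**Paper outline and contributions:** Section 2 recalls existing bounds and explains why known hardness arguments do not apply. Section 3 contains the main construction, which hides a long vector in a tractable polytope (Theorem 3.1). Section 4 derives the main result, the $d^{5/4-\varepsilon}\sqrt T$ lower bound (Theorem 4.1), and shows that its exponent cannot be raised (Theorem 4.2). Complete proofs are in the appendices.

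## 2 Existing bounds and limitations

### 2.1 Regret bounds (existing results)

**Theorem 2.1** ([1] and [3]). *With probability at least $1-\delta$, OFUL satisfies $R_T=O(d\sqrt T\log(2T/\delta))$, and linear Thompson sampling satisfies $R_T=\tilde O(d^{3/2}\sqrt T)$.*

Thompson sampling calls $\mathrm{Solve}$ once per round. By contrast, the first step of OFUL, or of its forward variant [18], already asks for a longest vector of the action set.

### 2.2 Limitations of known hardness arguments

**Hardness of the index.** Maximizing a norm over a polytope is NP-hard. This excludes one implementation of optimism. It does not bound the regret of other learners.

**Oracle arguments.** Take the convex hull of a small ball and a random long vector $v$. An oracle reveals $v$ only to queries correlated with it, so $v$ is hard to find. But the obvious program for this oracle contains $v$, and our learner can read it. We need a program that finds a long vector from *every* query with correlation $d^{-1/2+\varepsilon}$ to $v$, and whose text does not help in finding such a query.

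**A single concatenated code.** One could let $v$ be a codeword and have the solver list-decode the query. Informally, this stalls at correlation $d^{-1/4}$. With $b$ blocks, guessing one block gives correlation $b^{-1/2}$, while blockwise decoding only detects correlations above $(b/d)^{1/2}$.

## 3 Hiding a long vector in a tractable polytope

Fix an even integer $n$, let $m$ be a sufficiently large power of two, and set
$$d=m^n,\qquad r=m^3=d^{3/n}.$$

**Theorem 3.1** (Hidden long vector). *Under Assumption 1, a randomized polynomial-size circuit $\mathrm{Gen}$ maps each $v\in\{\pm1\}^d$ to a string $w$ describing a symmetric polytope $\mathcal P(w)$, such that:*

1. *$v\in\mathcal P(w)\subset[-r,r]^d$.*
2. *These polytopes form a tractable family, with one solver for all $m$ and $n$.*
3. *Let $v$ be uniform. For every polynomial-size circuit mapping $w$ to a rational vector $c$, the event $\max_{a\in\mathcal P(w)}\langle a,c\rangle>r\|c\|_2$ has negligible probability.*
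4. *Let $v$ be uniform. Then $w$ is indistinguishable from a random description, valid for the same solver, of a polytope of Euclidean radius at most $r$.*

We build $v$ in $n$ layers, each with its own key. A query that detects a long vector must be amplified unusually by some layer. The key of that layer can then be decoded, provided the keys of the outer layers are known, and we hide those inside an obfuscated circuit. Each layer loses only a logarithmic factor, and the polynomial cost of decoding is paid once.

### 3.1 One layer

Put $h=\log_2d$, $s=12hm^5$ and $\Lambda=16h$. For large $m$ we have $\Lambda^n\sqrt s\le r$. For $0\le j\le n$, define
$$B_j=\big\{2^{-t}x:\ t\in\{0,\dots,h\},\ x\in\{-1,0,1\}^{m^j},\ \|x\|_0\le s4^t\big\},\qquad N(c)=\max_{x\in B_j}\langle x,c\rangle .$$
This maximum is computed by sorting. The function $N$ is a norm, and
$$\|c\|_\infty\le N(c)\le\min\{\|c\|_1,\ \sqrt s\,\|c\|_2\}.\tag{1}$$

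Let $\mathbb F$ be the field with $d$ elements. Fix vectors $\phi_b\in\{\pm1\}^m$, for $b\in\mathbb F$, such that
$$\#\{b:\ \langle\phi_b,u\rangle^2>12h\|u\|_2^2\}<m\qquad\text{for all }u\in\mathbb R^m.\tag{2}$$
Appendix A shows that random vectors have this property with probability at least $1-2^{-m}$.

A *key* is a polynomial $p$ of degree less than $m$ over $\mathbb F$, that is, a string of $mh$ bits. For $1\le j\le n$, split $\mathbb R^{m^j}$ into $m^{j-1}$ blocks of length $m$, indexed by distinct elements $i\in\mathbb F$. Define $W_p:\mathbb R^{m^{j-1}}\to\mathbb R^{m^j}$ by
$$(W_px)_i=x_i\,\phi_{p(i)},\qquad\text{so that}\qquad (W_p^\top c)_i=\langle\phi_{p(i)},c_i\rangle .$$
The map $W_p$ preserves sign vectors and the $\ell_\infty$ norm. Its transpose does not increase the $\ell_1$ norm.

**Lemma 3.2** (Amplification reveals the key). *A deterministic polynomial-time algorithm maps each rational $c\in\mathbb R^{m^j}$ to a list $\mathrm{Decode}(c)$ of $d^{O(1)}$ keys, such that every key $p$ outside the list satisfies*
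$$N(W_p^\top c)\le\tfrac\Lambda2\,N(c).$$

See Appendix A for the proof.

### 3.2 The polytope and its solver

On input $v$, $\mathrm{Gen}$ draws independent uniform keys $p_1,\dots,p_n$. It lets $D$ be the diagonal sign matrix with $DW_{p_n}\cdots W_{p_1}1=v$, and sets
$$U_j=DW_{p_n}\cdots W_{p_{j+1}},\qquad \mathcal P=\operatorname{conv}\bigcup_{j=0}^n\Lambda^jU_jB_j .$$
We call $\Lambda^jU_jB_j$ *level $j$*. Level $n$ equals $\Lambda^nB_n$. It involves no key, and its radius is at most $r$.

Let $\mathcal C=\{c\in[-1,1]^d:4dc\in\mathbb Z^d\}$. For $c\in\mathcal C$ and a list position $k$, define
$$f_j(c,k)=\text{the $k$-th entry of }\mathrm{Decode}\big(W_{p_{j+1}}^\top\cdots W_{p_n}^\top c\big),$$
with value zero if the list is shorter. The keys $p_{j+1},\dots,p_n$ are hardwired in $f_j$, while $p_j$ does not appear in it. Let $\Pi_j$ be the obfuscation of $f_j$ with key $p_j$ and message $(p_{j+1},\dots,p_n)$. Circuits and messages are padded so that their size parameters depend only on $m$ and $n$. The description is
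$$w=(\phi,D,\Pi_1,\dots,\Pi_n).$$

> **Algorithm 1:** $\mathrm{Solve}(w,c)$
>
> 1. If $c=0$, return $0$. Otherwise scale $c$ so that $\|c\|_\infty=1$, and round $Dc$ to $\tilde c\in\mathcal C$ with $\|\tilde c-Dc\|_1\le1/4$.
> 2. Evaluate $\Pi_j(\tilde c,k)$ for all $j$ and $k$. Whenever $\Pi_j$ opens, read $p_{j+1},\dots,p_n$, compute $p_j=f_j(\tilde c,k)$, and maximize $\langle c,\cdot\rangle$ over level $j-1$.
> 3. Return the best of these points and of the maximizer over level $n$.

Appendix B completes the proof of Theorem 3.1. Here is a first consequence.

**Corollary 3.3** (Radius and optimal design). *Under Assumption 1, for every $\varepsilon>0$, no polynomial-time algorithm does either of the following on all members of this family:*

- *approximate the Euclidean radius within a factor $d^{1/2-\varepsilon}$;*
- *list a distribution on the polytope whose second moment matrix $\Sigma$ satisfies $\max_a\|a\|_{\Sigma^{-1}}^2\le d^{2-\varepsilon}$.*

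*Proof.* Take $n>12/\varepsilon$. The first claim follows from items 1 and 4, since $\|v\|_2=\sqrt d$. For the second, apply item 3 to each support point $a$. Except with negligible probability, $\|a\|_2\le r$ and $|\langle a,v\rangle|\le r^2$. Hence $d^2\le\|v\|_\Sigma^2\|v\|_{\Sigma^{-1}}^2\le r^4\|v\|_{\Sigma^{-1}}^2$. ∎

Both exponents are sharp. Coordinate queries approximate the radius within $\sqrt d$, and barycentric spanners [4] give designs of value $O(d^2)$.

## 4 Application: linear bandits

Let $\mathfrak F$ be the tractable family consisting of the sets $\mathcal P(w)/(r\sqrt d)$, possibly padded with zero coordinates, and the set $\{0\}$.

**Theorem 4.1** (Main result). *Suppose that Assumption 1 holds. Fix $\varepsilon>0$, $A\ge3$ and a polynomial-time learner for $\mathfrak F$. For all large $d$ and all $T\in[d^3,d^A]$, there are a parameter with $\|\theta_*\|_2\le1$ and an environment, with standard Gaussian noise and descriptions of length $d^{O(1)}$, such that with probability at least $9/10$,*
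$$R_T\ge d^{5/4-\varepsilon}\sqrt T .$$

*Proof (sketch).* The full proof is in Appendix C. Time is split into $K$ epochs. In each epoch, the environment hides a vector $v$ whose correlation with the current estimation error is about $\alpha$.

The learner may uncover $v$ in a later epoch, and so remove a fraction $\alpha^2$ of its uncertainty. This allows $K\approx\alpha^{-2}$ epochs. During the epoch itself, Theorem 3.1 restricts it to short actions that are nearly orthogonal to $v$. Up to powers of $r$, their rewards carry $d\alpha^2/K$ nats of information about $v$, which is harmless when $\alpha\approx d^{-1/4}$. Since $v$ is about $\sqrt d$ times longer than these actions, the usual regret $d\sqrt T$ is multiplied by $\alpha\sqrt d\approx d^{1/4}$. ∎

**Remark 1.** On the same instances OFUL has regret $\tilde O(d\sqrt T)$, so the gap is purely computational. As $A$ is arbitrary, the theorem also excludes guarantees of the form $\tilde O(d^{5/4-\varepsilon}\sqrt T)+\mathrm{poly}(d)$.

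### 4.1 Tightness of the bound

The next statement needs no hardness assumption.

**Theorem 4.2.** *For every tractable family and every $\delta\in(0,1)$, there is a learner, running in time polynomial in $d$, $T$, $\max_t|w_t|$ and $\log(1/\delta)$, such that with probability at least $1-\delta$,*
$$R_T=O\big(d^{5/4}\sqrt T\,\log^2(2dT/\delta)\big).$$

The learner, given in Appendix D, runs ridge regression. It tests its estimate on past action sets using data collected after those sets were chosen, and adds a correction whenever a test fails.

## 5 Conclusion

Under LWE, the best exponent of $d$ that polynomial-time learners can guarantee on all adaptive tractable action sets is $5/4$, while the statistical exponent is $1$. No choice of regression estimator or exploration rule removes this gap.

Our hard sets are described by programs, and the lower bound relies on both adaptivity and Assumption 1. We do not determine the exponent for polytopes given by lists of inequalities. Nor do we know whether $5/4$ follows from a worst-case assumption such as $\mathsf{NP}\not\subset\mathsf{P/poly}$.

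## A Analysis of one layer (proof of Lemma 3.2)

We use the following result.

**Theorem** (Guruswami and Sudan [11]). *Given $S\subset\mathbb F^2$, whose points may share first coordinates, one can list all polynomials of degree less than $m$ whose graphs contain more than $\sqrt{m|S|}$ points of $S$, in deterministic time polynomial in $|S|$, $m$ and $|\mathbb F|$.*

**First step: existence of the vectors $\phi_b$.** Draw them independently and uniformly. Let $Z$ be a signed sum of $m$ of them, with fixed distinct indices and fixed signs. The coordinates of $Z$ are independent and $\sqrt m$-sub-Gaussian, so $\mathbb E\exp(\|Z\|_2^2/4m)\le2^{m/2}$. Therefore
$$\mathbb P(\|Z\|_2^2\ge12hm^2)\le2^{m/2}e^{-3hm}.$$
There are at most $(2d)^m$ such sums. With probability at least $1-2^{-m}$, all of them have norm below $m\sqrt{12h}$. If (2) failed at some $u$, one of these sums would satisfy $\langle Z,u\rangle>m\sqrt{12h}\|u\|_2$, a contradiction.

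**Second step: the decoder.** Obtain $c'$ from $c$ by zeroing its $s$ largest entries in absolute value. Order the blocks by decreasing $\mu_i=\|c'_i\|_2^2$. For each $q$, let
$$S_q=\{(i,b):\ i\text{ is among the first $q$ blocks and }\langle\phi_b,c'_i\rangle^2>12h\mu_i\}.$$
By (2), $|S_q|\le mq$. Let $\mathrm{Decode}(c)$ be the union over $q$ of the Guruswami–Sudan lists for $S_q$.

**Third step: the size of $c'$.** By homogeneity assume $N(c)=1$. The $s4^t$ largest entries of $|c|$ sum to at most $2^t$. Entries of rank in $(s4^t,s4^{t+1}]$ are therefore at most $2^{-t}/s$, and their squares sum to at most $3/s$. Summing over $0\le t<h$ gives
$$\|c-c'\|_1\le1,\qquad \sum_i\mu_i\le\frac{3h}s,\qquad \mu_i\le\frac m{s^2}.\tag{3}$$

**Fourth step: exceptional blocks.** Let $p\notin\mathrm{Decode}(c)$. Call block $i$ *exceptional* if $\langle\phi_{p(i)},c'_i\rangle^2>12h\mu_i$. At most $m\sqrt q$ of the first $q$ blocks are exceptional, since otherwise $p$ would be listed. The $k$-th exceptional block thus has rank at least $k^2/m^2$. By (3),
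$$\sum_{i\text{ exceptional}}\mu_i\le\sum_{k\ge1}\min\Big\{\frac m{s^2},\frac{3hm^2}{sk^2}\Big\}\le2\sqrt{\frac{3hm^3}{s^3}}=\frac1{sm}.\tag{4}$$
Here we used $\int_0^\infty\min\{A,B/x^2\}\,dx=2\sqrt{AB}$ and the value of $s$.

**Proof aggregation.** Split $W_p^\top c$ into three vectors and apply (1) to each.

- The vector $W_p^\top(c-c')$ has $\ell_1$ norm at most $1$.
- The non-exceptional coordinates of $W_p^\top c'$ have squared Euclidean norm at most $36h^2/s$, by (3).
- Its exceptional coordinates have squared Euclidean norm at most $1/s$, by Cauchy–Schwarz and (4).

Hence $N(W_p^\top c)\le1+6h+1\le8h=\Lambda/2$. ∎

## B Analysis of the polytope (proof of Theorem 3.1)

**First step: item 1.** Level $0$ contains $v$, and level $j$ is a symmetric subset of $[-\Lambda^j,\Lambda^j]^d$.

**Second step: item 2.** When a circuit opens, the recovered keys are correct by property 1 of Assumption 1. Algorithm 1 therefore considers only points of $\mathcal P$. It runs in polynomial time, and these points have polynomial encoding length. It remains to show that it examines an optimal level.

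Let $\|c\|_\infty=1$ and $c_j=U_j^\top c$. The maximum over level $j$ is $\Lambda^jN(c_j)$. Level $n$ is always examined, so suppose that a level $j<n$ is optimal. Comparing it with levels $j+1$ and $n$ gives
$$N(c_j)\ge\Lambda N(c_{j+1}),\qquad N(c_j)\ge\Lambda.\tag{5}$$
Put $\tilde c_i=W_{p_{i+1}}^\top\cdots W_{p_n}^\top\tilde c$. For every $i$ we have $N(\tilde c_i-c_i)\le\|\tilde c-Dc\|_1\le1/4$. If $p_{j+1}\notin\mathrm{Decode}(\tilde c_{j+1})$, then Lemma 3.2 and (5) give
$$N(c_j)\le\frac14+\frac\Lambda2\Big(N(c_{j+1})+\frac14\Big)\le\frac14+\frac\Lambda8+\frac{N(c_j)}2 .$$
This forces $N(c_j)<\Lambda$, contradicting (5). So $\Pi_{j+1}$ opens, and level $j$ is examined.

**Third step: item 4.** When $v$ is uniform, $D$ is uniform and independent of the keys. Call *dummy* an obfuscation of the constant-zero circuit, with a fresh uniform key and the zero message, padded like the others. Let $w^{(j)}$ be $w$ with $\Pi_1,\dots,\Pi_j$ replaced by independent dummies.

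In $w^{(j-1)}$, the polynomial $p_j$ appears only as the key of $\Pi_j$. Indeed, the circuit and message of $\Pi_j$, and all of $\Pi_{j+1},\dots,\Pi_n$, involve only $p_{j+1},\dots,p_n$. Condition on these keys and on the other components of the string. By Assumption 1, $\Pi_j$ and a dummy are indistinguishable from the same distribution. Thus $w^{(j-1)}$ and $w^{(j)}$ are indistinguishable, and so are $w$ and $w^{(n)}$.

Except with probability $n2^{-mh}$, all dummy keys are nonzero. Then no circuit in $w^{(n)}$ opens on any input, and $w^{(n)}$ is a valid description of $\operatorname{conv}(\Lambda^nB_n)$. This polytope has radius at most $r$.

**Fourth step: item 3.** If $\max_{a\in\mathcal P}\langle a,c\rangle>r\|c\|_2$, then level $n$ is not optimal. By the second step, some circuit opens during $\mathrm{Solve}(w,c)$. This event can be checked in polynomial time from $w$ and $c$. It has negligible probability under $w^{(n)}$, hence also under $w$. ∎

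## C Regret lower bound (proof of Theorem 4.1)

Choose an even $n>\max\{24,6/\varepsilon\}$. It suffices to treat $d=m^n$. A general dimension is reduced to this case by padding with zeros, which loses a constant factor and keeps $T$ polynomial in $m$. Note that $r^2=o(d^{1/4})$. Set
$$K=r^2\sqrt d,\qquad \tau=\lfloor T/K\rfloor,\qquad \alpha^2=\frac1{8K},\qquad \gamma^2=\frac d{8Tr^2}.$$
Draw $\theta\sim\mathcal N(0,I_d)$ and let $\theta_*=\gamma r\sqrt d\,\theta$. In terms of the rescaled actions $a_t=r\sqrt d\,x_t$, the rewards are $y_t=\gamma\langle a_t,\theta\rangle+\epsilon_t$. Call $a_t$ *long* if $\|a_t\|_2>r$.

**The environment.** There are $K$ epochs of $\tau$ rounds. At the start of an epoch, let $\mathcal H$ consist of the earlier vectors $z$ defined below, the earlier descriptions, actions and rewards, and the learner's coins so far. Let $\mathcal N(\mu,\Gamma)$ be the law of $\theta$ given $\mathcal H$. The environment draws a fresh $g\sim\mathcal N(0,I_d)$ and sets
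$$z=\alpha(\theta-\mu)+(I-\alpha^2\Gamma)^{1/2}g,\qquad v=\operatorname{sign}(z),\qquad w=\mathrm{Gen}(v).$$
It offers $\mathcal P(w)/(r\sqrt d)$ until the epoch ends or a long action has been played. In all other rounds it offers $\{0\}$.

The posterior is indeed Gaussian, because the only factors of the likelihood that depend on $\theta$ come from the linear Gaussian observations $z$ and $y_t$. In particular, $\mu$ and $\Gamma$ are functions of these observations and of the actions.

Given $\mathcal H$, we have $z\sim\mathcal N(0,I_d)$ and $\operatorname{Cov}(\theta,z)=\alpha\Gamma$. Hence $\theta'=\theta-\alpha\Gamma z$ is conditionally independent of $z$, and $\mathbb E\|\theta'\|_2^2\le\mathbb E\|\theta\|_2^2=d$.

**First step: uncertainty persists.** Always $\Gamma\preceq I$. Observing $z$ replaces $\Gamma$ by $\Gamma-\alpha^2\Gamma^2$, which lowers the trace by at most $\alpha^2d$. Observing the reward of $a$ lowers it by
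$$\frac{\gamma^2a^\top\Gamma^2a}{1+\gamma^2a^\top\Gamma a}\le\min\{1,\gamma^2\|a\|_2^2\}.$$
There are at most $K$ long actions. So at all times, for large $d$,
$$\operatorname{tr}\Gamma\ge d-K\alpha^2d-T\gamma^2r^2-K\ge d/2 .\tag{6}$$

**Second step: long actions are rare.** Fix an epoch, and condition on $\mathcal H$ and on $\theta'$ with $\|\theta'\|_2\le d$. This restriction fails with probability at most $1/d$. Stop the epoch just after the first long action, before its reward.

Let $\mathsf P$ be the law of $z$, $w$ and the stopped interaction. Under $\mathsf P$ the mean rewards are $\gamma\langle a_t,\theta'+\alpha\Gamma z\rangle$. Let $\mathsf Q$ be the corresponding law with mean rewards $\gamma\langle a_t,\theta'\rangle$.

Under $\mathsf Q$, a polynomial-size circuit can simulate the interaction from $w$ alone. It hardwires the learner's state, the polynomially many digits of past rewards that the learner can read, and a rational approximation of $\theta'$. It samples the required digits of new Gaussian rewards with total variation error at most $2^{-d}$ overall. It also hardwires a rational matrix $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_{\rm op}\le1/d$. The bound on its size does not depend on the conditioning, so the estimates below are uniform.

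The vector $v$ is uniform. Apply item 3 of Theorem 3.1 to the at most $2\tau$ vectors $a_t$ and $\tilde\Gamma a_t$, and recall that $a_t$ and $\pm v$ lie in $\mathcal P(w)$. Outside an event of negligible $\mathsf Q$-probability, for all $t$,
$$\|a_t\|_2\le r,\qquad |\langle v,\Gamma a_t\rangle|\le r\|\tilde\Gamma a_t\|_2+r/\sqrt d\le2r^2.\tag{7}$$

Under $\mathsf Q$ the magnitudes $|z_i|$ are independent of $v$, $w$ and the interaction. Therefore
$$\mathbb E_{\mathsf Q}\big[\langle z,\Gamma a_t\rangle^2\mid v,w,\text{interaction}\big]=\tfrac2\pi\langle v,\Gamma a_t\rangle^2+\big(1-\tfrac2\pi\big)\|\Gamma a_t\|_2^2 .$$
For an action that is not long, this is at most $dr^2$. It is at most $3r^4$ when (7) holds. The chain rule, applied to the rewards observed before stopping, gives
$$\mathrm{KL}(\mathsf Q\|\mathsf P)=\frac{\gamma^2\alpha^2}2\,\mathbb E_{\mathsf Q}\sum_t\langle z,\Gamma a_t\rangle^2\le2\tau\gamma^2\alpha^2r^4\le\frac1{32r^2}.$$
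By Pinsker's inequality and (7), a long action occurs in the epoch with probability $o(1)$.

**Third step: the hidden action is much better.** Write $\langle v,\theta\rangle=\langle v,\theta'\rangle+\alpha v^\top\Gamma z$. The first term has second moment at most $d$. For the second,
$$v^\top\Gamma z=\sum_i\Gamma_{ii}|z_i|+\sum_{i<j}\Gamma_{ij}v_iv_j(|z_i|+|z_j|).$$
Given $\mathcal H$, the summands are uncorrelated, so the variance is at most $2\operatorname{tr}\Gamma^2\le2d$. The mean is $\sqrt{2/\pi}\operatorname{tr}\Gamma\ge0.39d$ by (6).

Moreover $\|\theta\|_2\le2\sqrt d$ with probability $1-o(1)$, and $r\sqrt d=o(\alpha d)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\langle v,\theta\rangle-r\|\theta\|_2\ge\alpha d/4.\tag{8}$$

**Proof aggregation.** Call an epoch *good* if (8) holds and it contains no long action. Each of its rounds then has regret at least $\gamma\alpha d/4$. Every epoch is good with probability $1-o(1)$, uniformly. By Markov's inequality, at least half of the epochs are good with probability $1-o(1)$. In that case
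$$R_T\ge\frac K2\cdot\frac T{2K}\cdot\frac{\gamma\alpha d}4=\frac{d^{5/4-6/n}\sqrt T}{128}.$$
By averaging, this has conditional probability at least $9/10$ for some fixed $\theta$ with $\|\theta\|_2\le2\sqrt d$. For this $\theta$ we have $\|\theta_*\|_2\le2d^{3/2}/\sqrt{8T}\le1$. Since $6/n<\varepsilon$, the theorem follows. ∎

## D A matching learner (proof of Theorem 4.2)

Notation in this appendix is local. The reweighting of actions follows [21]. The residuals used in the tests are related to online decorrelation [7] and reverse experience replay [13]. Counting corrections by a potential is similar to the repair argument of [14].

Assume $T\ge d$, since otherwise $R_T\le2T$ suffices. Let $L=\lceil\log_2(2dT/\delta)\rceil$ and $\kappa=\lceil\sqrt d\rceil$. Let $\Delta$ be a power of two within a factor two of $L^2d^{5/4}/\sqrt T$. Round each reward at random, without bias, to an adjacent integer. The noise is then sub-Gaussian with variance proxy $5/4$.

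### D.1 The algorithm

Given the current estimate $\theta_{t-1}$, let $\hat x_t=\mathrm{Solve}(w_t,\theta_{t-1})$ and $g_t(x)=\langle\theta_{t-1},\hat x_t-x\rangle$. Let $\omega_t(x)$ be the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ with $\omega^2g_t(x)\le\Delta$. Then
$$1/\omega_t(x)\le\max\{1,2\sqrt{g_t(x)/\Delta}\}.\tag{9}$$
Define $\mathcal U_t=\{\omega_t(x)x:x\in\mathcal X_t\}$ and the seminorm $|c|_t=\max_{u\in\mathcal U_t}|\langle c,u\rangle|$.

**Lemma D.1.** *The following can be computed in polynomial time.*

*(a) For rational $c$, a point $u=\mathrm{Max}_t(c)\in\mathcal U_t$ with $|\langle c,u\rangle|\ge|c|_t/4$.*

*(b) For rational $M\succ0$, using $k$ random trials, a point $u=\mathrm{Probe}_t(M)\in\mathcal U_t$ such that, with probability at least $1-(7/8)^k$,*
$$\sup_{u'\in\mathcal U_t}\|u'\|_{M^{-1}}^2\le512d\,\|u\|_{M^{-1}}^2,\qquad \mathbb E_{\xi\sim\mathcal N(0,M^{-1})}|\xi|_t=O(\sqrt{dL})\,\|u\|_{M^{-1}}.$$

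*Proof.* (a) Compute $\bar c=\max_{x\in\mathcal X_t}|\langle c,x\rangle|$. If $\bar c=0$, any point works. Otherwise try $x=\mathrm{Solve}(w_t,\theta_{t-1}\pm\lambda c)$ for all $\lambda=2^i\Delta/\bar c$ with $2\le2^i\le4(1+8\|\theta_{t-1}\|_1/\Delta)$, and keep the best $\omega_t(x)x$.

Let $x^*$ attain $S=|c|_t$, with weight $\omega^*$ and, by symmetry, $\langle c,x^*\rangle>0$. By (9), one of the values $\lambda$ lies in $[2,4]\cdot\Delta/(\omega^*S)$. For this value, optimality of $x$ gives
$$\lambda\langle c,x\rangle\ge g_t(x)+\lambda S/\omega^*-g_t(x^*)\ge g_t(x)+\Delta/\omega^{*2}.$$
The right side is at least $(\Delta/\omega^*)\max\{1,2\sqrt{g_t(x)/\Delta}\}$. By (9), $\omega_t(x)\langle c,x\rangle\ge\Delta/(\lambda\omega^*)\ge S/4$.

(b) Compute a rational matrix $R$ with $M^{-1}\preceq RR^\top\preceq4M^{-1}$, by rounding the diagonal of an LDL factorization up to powers of four. Draw $k$ uniform sign vectors $e$. Among the points $\mathrm{Max}_t(Re)$, return one of largest $M^{-1}$-norm.

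Let $\bar w=\mathbb E|Re|_t$. The Khinchin–Kahane inequality [16] states that $\mathbb E|Re|_t^2\le2\bar w^2$. By Paley–Zygmund, each trial has $|Re|_t\ge\bar w/2$ with probability at least $1/8$. One such trial gives $\bar w\le16\sqrt d\|u\|_{M^{-1}}$, by Cauchy–Schwarz. The first claim follows from $\|u'\|_{M^{-1}}^2\le\mathbb E\langle Re,u'\rangle^2\le2\bar w^2$. For the second, Jensen's inequality and the contraction principle give $\mathbb E|\xi|_t\le\mathbb E|R\zeta|_t\le\bar w\,\mathbb E\|\zeta\|_\infty$, with $\zeta$ standard Gaussian. ∎

Each probe below uses $C_0L$ trials, where $C_0$ is a large absolute constant. Start with $G_0=I$, $F(\theta)=\|\theta\|_2^2$ and $\theta_0=0$.

> **Algorithm 2:** round $t$
>
> 1. *Design.* Set $u_t^\circ=\mathrm{Probe}_t(G_{t-1})$ and $\beta_t^2=C_0\kappa dL\|u_t^\circ\|^2_{G_{t-1}^{-1}}$. Starting from $M=I/(dT)$, while $u=\mathrm{Probe}_t(M)$ has $\|u\|_{M^{-1}}>1$, record $u$ and add $uu^\top$ to $M$.
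> 2. *Distribution.* Let $k_0=O(dL)$ be a power of two bounding the number of recorded points. Define $\pi_t$ by giving mass $\omega^2/2$ to $x$ for $u_t^\circ=\omega x$, mass $\omega^2/(2k_0)$ to $x$ for each recorded $u=\omega x$, and the rest to $\hat x_t$.
> 3. *Play.* If $\kappa\|x\|^2_{G_{t-1}^{-1}}\le1$ on the support of $\pi_t$, call the round *regular* and set $K_t=\kappa G_{t-1}^{-1}$. Otherwise set $K_t=0$ and replace $\pi_t$ by a point mass at an offending $x$. Draw $x_t\sim\pi_t$ and observe $y_t$.
> 4. *Ridge update.* Set $H_t=\frac12(x_tx_t^\top+\mathbb E_{\pi_t}xx^\top)$, $b_t=y_tx_t$ and $G_t=G_{t-1}+H_t$. Add $\ell_t(\theta)=\theta^\top H_t\theta-2b_t^\top\theta$ to $F$.
> 5. *Tests.* Let $\hat\theta=\arg\min F$. For each regular $s$ with $\beta_s>0$ and each $p\in[s,t]$, set $u=\mathrm{Max}_s(r_{s,p}(\hat\theta))$ and $\psi(\theta)=\langle u,r_{s,p}(\theta)\rangle^2/\beta_s^2$, with $r_{s,p}$ as in (10). If some $\psi(\hat\theta)>4$, add that *correction* $\psi$ to $F$ and repeat this step. Make at most $C_0dL$ corrections in the whole run. Finally set $\theta_t=\arg\min F$.

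The residuals are defined, with $P_{s,s}=I$, by
$$P_{s,p}=(I-K_{s+1}H_{s+1})\cdots(I-K_pH_p),\qquad r_{s,p}(\theta)=\sum_{i=s+1}^pP_{s,i-1}K_i(b_i-H_i\theta).\tag{10}$$
By telescoping, $r_{s,p}(\theta)-r_{s,p}(\theta')=(I-P_{s,p})(\theta'-\theta)$.

Each recorded point at least doubles $\det M$. After $k$ of them $2^k\le(1+kT)^d$, which justifies $k_0=O(dL)$.

### D.2 Regret analysis

With probability at least $1-\delta/5$ all probes succeed. The stopping rule in step 1 then gives, in regular rounds,
$$|c|_t^2\le\rho\|c\|_{H_t}^2+\frac{512}T\|c\|_2^2,\qquad\rho=2048dk_0=O(d^2L).\tag{11}$$
In regular rounds we also have $\frac14u_t^\circ u_t^{\circ\top}\preceq H_t\preceq G_{t-1}/\kappa$. Hence $\|u_t^\circ\|^2_{G_{t-1}^{-1}}\le8\ln(\det G_t/\det G_{t-1})$. Since $\ln\det G_T=O(dL)$,
$$\sum_{t\text{ regular}}\beta_t^2=O(d^{5/2}L^2).\tag{12}$$
Every other round multiplies $\det G_t$ by more than $1+1/\kappa$, so there are $O(\kappa dL)$ of them.

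**First step: the noise.** Let $\eta_t=b_t-H_t\theta_*$, and let $\mathbb E_t$ condition on everything before the draw of $x_t$. For every $a$ known at that time,
$$\mathbb E_t\exp\big(\langle a,\eta_t\rangle-2\|a\|_{H_t}^2\big)\le1.\tag{13}$$
Indeed, $\langle a,\eta_t\rangle=\langle a,x_t\rangle\epsilon_t+Y-\mathbb E_tY$, where $Y=\frac12\langle a,x_t\rangle\langle x_t,\theta_*\rangle$ satisfies $Y^2\le\langle a,x_t\rangle^2/4$. Integrating $\epsilon_t$ costs a factor at most $\exp(\frac58\langle a,x_t\rangle^2)$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb E_te^{Y-Y^2/2}\le\exp(\mathbb E_tY+\mathbb E_tY^2/2)$. Together these prove (13).

**Second step: two contractions.** In a regular round, expanding squares and using $\kappa H_tG_{t-1}^{-1}H_t\preceq H_t$ gives
$$\|(I-K_tH_t)z\|^2_{G_{t-1}}\le\|z\|^2_{G_t}-\kappa\|z\|^2_{H_t},\qquad \|(I-H_tK_t)z\|^2_{G_t^{-1}}\le\|z\|^2_{G_{t-1}^{-1}}-\tfrac1\kappa\|K_tz\|^2_{H_t}.$$
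In other rounds both hold without the subtracted terms.

Telescope the first inequality backwards from $p$. This gives $\|P_{s,p}z\|_2\le\|z\|_{G_p}$ and $\kappa\sum_{s\le p\text{ regular}}\|P_{s,p}z\|_{H_s}^2\le\|z\|_{G_p}^2$. By (11),
$$\sum_{s\le p\text{ regular}}|P_{s,p}z|_s^2\le(\rho/\kappa+512)\|z\|^2_{G_p}.\tag{14}$$
Telescoping the second inequality forwards from $s$ gives
$$\|P_{s,p}^\top a\|^2_{G_p^{-1}}+\frac1\kappa\sum_{i=s+1}^p\|K_iP_{s,i-1}^\top a\|^2_{H_i}\le\|a\|^2_{G_s^{-1}}.\tag{15}$$

**Third step: $\theta_*$ passes every test.** By (13) and (15), conditionally on the first $s$ rounds,
$$\mathbb E\exp\langle a,r_{s,p}(\theta_*)\rangle\le\exp\big(2\kappa\|a\|^2_{G_{s-1}^{-1}}\big)\qquad\text{for all }a.$$
We apply Talagrand's comparison theorem in the following form [17, Theorem 4.1]. If $\mathbb Ee^{\langle a,X\rangle}\le e^{a^\top Sa/2}$ for all $a$, and $\mathcal U$ is bounded, then with probability at least $1-e^{-x}$,
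$$\sup_{u\in\mathcal U}|\langle u,X\rangle|\le C\Big(\mathbb E_{\xi\sim\mathcal N(0,S)}\sup_{u\in\mathcal U}|\langle u,\xi\rangle|+\sqrt x\sup_{u\in\mathcal U}\|u\|_S\Big).$$
The set $\mathcal U_s$ is fixed by the conditioning. Use Lemma D.1(b) and a union bound. Outside a further event of probability $\delta/5$, we have $|r_{s,p}(\theta_*)|_s\le\beta_s$ for all regular $s$ and all $p\ge s$. In particular, every correction satisfies $\psi(\theta_*)\le1$.

**Fourth step: the estimates move little.** For $p<q$, set
$$V_{p,q}(\theta)=\sum_{t=p+1}^q\big(\ell_t(\theta_*)-\ell_t(\theta)\big),\qquad Z_{p,q}=\max_\theta\big\{V_{p,q}(\theta)-\tfrac12\|\theta-\theta_p\|^2_{G_p}\big\}.$$
By (13) with $a=(\theta-\theta_*)/4$, the variable $e^{V_{p,q}(\theta)/8}$ has mean at most one given the first $p$ rounds. Integrate it against $\mathcal N(\theta_p,8G_p^{-1})$, as in the method of mixtures [1]. The result is
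$$e^{Z_{p,q}/8}\sqrt{\frac{\det G_p}{\det(2G_q-G_p)}}\ \ge\ e^{Z_{p,q}/8}\,\frac{\det G_p}{\det G_q}.$$
Apply Ville's inequality along the multiples of $2^j$, for each $j$ with $2^j\le T$. Outside an event of probability $\delta/5$, all partial sums of $Z_{0,2^j},Z_{2^j,2\cdot2^j},\dots$ are at most some $B=O(dL)$, whose constant does not involve $C_0$.

Consider the gap $F(\theta_*)-\min F\ge0$, and let $D_t$ be its value after round $t$. Then $D_0\le1$. The quadratic part of $F$ dominates $G_t$, so $D_t\ge\|\theta_t-\theta_*\|^2_{G_t}$. For the same reason, if $J_{p,q}$ counts the corrections in rounds $p+1,\dots,q$,
$$D_q\le D_p-\|\theta_q-\theta_p\|^2_{G_p}+V_{p,q}(\theta_q)+J_{p,q}\le D_p-\tfrac12\|\theta_q-\theta_p\|^2_{G_p}+Z_{p,q}+J_{p,q}.\tag{16}$$
The same computation shows that adding $\ell_t$ raises the gap by at most $Z_{t-1,t}$.

A correction is the square of an affine function with gradient $-(I-P_{s,p})^\top u/\beta_s$. By (15) and Lemma D.1(b), this gradient has $G_t^{-1}$-norm at most one. The correction therefore raises $\min F$ by at least $\psi(\hat\theta)/2>2$, and it raises $F(\theta_*)$ by at most one. So there are at most $1+B$ corrections, and the cap in step 5 is never reached.

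Set $\theta_t=\theta_*$ for $t>T$. Sum (16), and bound the last increment by $D_p$. For every $j$ with $2^j\le T$, this gives
$$\sum_{0\le p\le T,\ 2^j\mid p}\|\theta_{p+2^j}-\theta_p\|^2_{G_p}=O(dL).\tag{17}$$

**Fifth step: chaining over time.** For regular $s$, let $s_j=2^j\lceil s/2^j\rceil$. Then
$$\theta_*-\theta_{s-1}=(\theta_s-\theta_{s-1})+\sum_{j\ge0:\,2^j\le T}(\theta_{s_{j+1}}-\theta_{s_j}).$$
The $j$-th summand is either zero or equal to $z=\theta_{p+2^j}-\theta_p$, with $p=s_j\le T$. Both endpoints satisfy $|r_{s,p}(\cdot)|_s\le8\beta_s$, because each has passed the tests or equals $\theta_*$. Hence
$$|z|_s\le16\beta_s+|P_{s,p}z|_s .$$
For fixed $j$, the squares of these terms sum over regular $s$ to $O(d^{5/2}L^2)$, by (12), (14) and (17). The same bound holds for the terms $\theta_s-\theta_{s-1}$, by (11), (17) and $\kappa H_s\preceq G_{s-1}$. Writing $e_s=|\theta_{s-1}-\theta_*|_s$, Minkowski's inequality gives
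$$\sum_{s\text{ regular}}e_s^2=O(d^{5/2}L^4).\tag{18}$$

**Proof aggregation.** By (9), every $x\in\mathcal X_t$ satisfies
$$|\langle x,\theta_{t-1}-\theta_*\rangle|\le e_t/\omega_t(x)\le e_t+g_t(x)+e_t^2/\Delta.$$
Apply this to $x_t$ and to an optimal action. The regret of round $t$ is at most $2g_t(x_t)+2e_t+2e_t^2/\Delta$. In regular rounds $\mathbb E_tg_t(x_t)\le\Delta$, so the conditional expected regret is at most $3\Delta+3e_t^2/\Delta$. Instantaneous regrets lie in $[0,2]$. By (18) and Azuma's inequality, outside a further event of probability $\delta/5$,
$$R_T=O\big(T\Delta+d^{5/2}L^4/\Delta+\kappa dL+\sqrt{TL}\big)=O(d^{5/4}\sqrt T\,L^2).$$

It remains to bound the running time. All arithmetic is rational. On the events above $\|\theta_t\|_2=O(\sqrt{dL})$, so the weights have $O(L)$ bits. Except with probability $\delta/5$, each rounding reads $O(L)$ digits and returns an integer of $O(L)$ bits.

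The coefficients of $F$ are built from solver outputs, weights and rounded rewards by a bounded number of stages of sums, products and inversions, each with polynomially many terms. The digits of earlier estimates do not enter them. All numbers therefore have polynomial length. If the resulting polynomial time budget is ever exceeded, the learner plays $\mathrm{Solve}(w_t,0)$ from then on. ∎
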